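\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),itemsep=0pt,topsep=3pt}

\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\notindep}{\mathrel{\not\!\perp\!\!\!\perp}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{A short proof that ancestor finding identifies the distribution-equivalence pattern of a linear causal model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns linear acyclic causal models in which some disturbances may be Gaussian. Such a model is identifiable only up to its distribution-equivalence pattern \cite{Hoyer}. Cai, Gao and Hara \cite{CGH} orient the output of the PC algorithm by Gaussianity and independence tests on regression residuals, and their main theorem says that this generically yields the pattern. Their argument expands the residuals separately for each ancestral configuration of two variables.

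We give a shorter proof without this case analysis. Once the non-Gaussian disturbances are represented by auxiliary parents, every test becomes a question about d-separation. One inclusion of sets shows that no wrong arrow is drawn, and an induction along the causal order shows that none is missed. The original pseudocode needs interpretation at two points. We fix a reading and show by examples that the theorem fails under the alternatives.
\end{abstract}

\section{Introduction}
How much of a causal directed acyclic graph (DAG) can be learned from observational data depends on what is assumed about the model. Under faithfulness alone, the PC algorithm \cite{SGS} finds the Markov equivalence class (MEC), which is drawn as a d-separation-equivalence pattern (DSEP). For linear equations with non-Gaussian disturbances, Shimizu et al.\ \cite{Shimizu2006} showed that the whole DAG is determined. Hoyer et al.\ \cite{Hoyer} allowed both kinds of disturbance and described the identifiable information by a distribution-equivalence pattern (DEP). Their method, the PC-LiNGAM, enumerates the MEC, which can have $p!$ members for $p$ variables.

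Cai, Gao and Hara \cite{CGH} replaced the enumeration with polynomially many tests on adjacent variables. Their main result, Theorem~3.6, states that the algorithm generically returns the DEP. Its proof rests on a path-sum formula and on three lemmas that compute regression residuals in eleven cases altogether. The versions for variables adjusted for common ancestors are stated without proof. The conclusion reached is that an edge at a variable with non-Gaussian disturbance is either oriented or recognized as confounded. To obtain the DEP, one also needs that the confounded edges are eventually oriented, and that the undirected edges of the DEP never are.

In this paper, we prove the theorem, including these two points, by working in one augmented DAG. Its MEC corresponds to the DEP, and its d-separations tell which non-Gaussian disturbances occur in which residuals. Adjusted and unadjusted variables, confounded or not, are then handled by the same argument. We use classical facts about Gaussian variables and d-separation, and no result of \cite{CGH}.

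The algorithm we analyze computes residuals from the observed variables, as in equation (3.2) of \cite{CGH}, and it counts an ancestor as found once the arrows drawn so far force it to be one. Neither convention can simply be dropped. In particular, the pseudocode of \cite{CGH} can fail if its assignments are allowed to overwrite the regressors. All references to \cite{CGH} are to the arXiv text of September 2024.

Section~2 recalls the earlier work on which we draw. Section~3 states the algorithm and the results, Section~4 gives the examples behind the two conventions, and Section~5 concludes. The Appendix contains the proofs.

\subsection{Terminologies and notations on graphs}
We write $Pa_i$ and $Anc_i$ for the parents and the proper ancestors of $x_i$ in the true DAG. A backdoor common ancestor (BCA) of $x_i$ and $x_j$ is a common ancestor lying on a path $x_i\leftarrow\cdots\leftarrow x_m\to\cdots\to x_j$. The set of these in the true DAG is $BCA_{ij}$. Every common parent is a BCA.

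A walk may repeat vertices and edges. It is \emph{open given $S$} if each occurrence of a vertex as a collider, $\to y\leftarrow$, belongs to $S$, and each other occurrence does not. Two vertices outside $S$ are d-separated by $S$ exactly when no open walk joins them (e.g., \cite{Shachter}). By following arrows along the walk, one sees the following.
\begin{enumerate}[label=(W)]
\item Every vertex of an open walk is an endpoint, a member of $S$, or an ancestor of one of these.
\end{enumerate}

The \emph{pattern} of a set of DAGs with a common skeleton has an arrow where all of them agree, and an undirected edge elsewhere. The DSEP is the pattern of the MEC. A mixed graph is a \emph{chain graph} if no cycle containing an arrow can be traversed without going against an arrow. Its \emph{chain components} are the connected components of its undirected part.

\section{Related studies}
Throughout, $\bm X=(x_1,\ldots,x_p)^\top$ follows the model
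\begin{equation}\label{eq:model}
\bm X=B\bm X+\bm\epsilon
\end{equation}
and is faithful to its causal DAG $G$. The disturbances are independent and centered, with finite positive variances $\omega_1,\ldots,\omega_p$. We put $N=\{k:\epsilon_k\text{ is non-Gaussian}\}$. For $S\subseteq\bm X\setminus\{x_i\}$, the residual of the population linear regression of $x_i$ on $S$ is written $x_{i|S}$.

\subsection{PC algorithm}
With exact tests, the PC algorithm returns the DSEP of $G$ \cite{SGS}. If $P$ is obtained by orienting further edges of the DSEP, let $[P]$ be the set of DAGs in the MEC that contain all arrows of $P$.

\begin{proposition}\label{prop:mec}\
\begin{enumerate}
\item \textup{(Verma and Pearl \cite{VP})} Two DAGs have the same d-separations if and only if they have the same skeleton and V-structures.
\item \textup{(Andersson et al.\ \cite{AMP})} A DSEP is a chain graph with no induced subgraph $a\to b-c$. Hence a parent of one vertex of a chain component is a parent of all its vertices.
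\item \textup{(Meek \cite{Meek})} If $[P]\neq\emptyset$, Meek's four orientation rules turn $P$ into the pattern of $[P]$.
\end{enumerate}
\end{proposition}

\subsection{PC-LiNGAM}
\begin{definition}[Hoyer et al.\ \cite{Hoyer}]
To form the DEP, start from the DSEP, orient as in $G$ every edge at a variable $x_k$ with $k\in N$, and apply Meek's rules.
\end{definition}

For a set $M$ of indices, let $\E(M)$ consist of the DAGs in the MEC that agree with $G$ on every edge at an $x_k$ with $k\in M$. By Proposition~\ref{prop:mec}(iii), the DEP is the pattern of $\E(N)$. Hoyer et al.\ proved that $\E(N)$ is the distribution-equivalence class, and Chaudhuri et al.\ \cite{CBSN} give another proof of that fact. We need only the definition.

For a DAG $H$ on $\bm X$, let $H^M$ be obtained by giving each $x_k$, $k\in M$, two new parents $z_k$ and $z_k'$ with no other neighbors. The new V-structures fix the new edges and record the parents of each such $x_k$. Proposition~\ref{prop:mec}(i) therefore gives
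\begin{equation}\label{eq:aug}
\text{the MEC of }G^M=\{H^M:H\in\E(M)\}.
\end{equation}
In particular, the pattern of $\E(M)$ is an induced subgraph of a DSEP, and so it has the properties in Proposition~\ref{prop:mec}(ii).

This construction is due to Hoyer et al.\ \cite[proof of Lemma~1]{Hoyer}, who used it to show that a DEP is a chain graph. Similar vertices are used to represent interventions (e.g., \cite{YKU}). Our observation is that the same graph also determines the outcome of every test made by the algorithm.

\subsection{Ancestor finding by regression}
The DirectLiNGAM \cite{Shimizu2011} recognizes a source by its independence from regression residuals, removes it, and repeats. Our induction along the causal order follows that idea. Maeda and Shimizu \cite{MS} test pairs of variables after adjusting for their known common ancestors, and this is the procedure that \cite{CGH} extends to Gaussian disturbances. Huang and Zhou \cite{HZ} orient a DSEP edge by edge in nonlinear models.

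Entner et al.\ \cite{EHS12} linked the independence of residuals to the blocking of backdoor paths in non-Gaussian models. In \cite{EHS13} they certify such blocking with an observed witness variable. In the proof of Theorem~\ref{thm:pairs}(ii), the vertex $z_k$ plays the part of their witness.

\section{Main theorem}
As in \cite{CGH}, all tests and regressions are exact. A statement holds \emph{generically} if it holds outside a Lebesgue null set of edge coefficients and variances. Our exceptional set does not otherwise depend on the distributions of the disturbances, and it is also null in the coefficients for each fixed choice of variances.

\subsection{Algorithm for finding DEP}
Given $x_i$, $x_j$ and a set $S$ of other variables, put
\begin{equation}\label{eq:res}
v_i=x_{i|S},\qquad v_j=x_{j|S},\qquad u_i=x_{i|S\cup\{x_j\}},\qquad u_j=x_{j|S\cup\{x_i\}}.
\end{equation}
Equivalently, $u_i$ is the residual of $v_i$ on $v_j$, and $u_j$ is that of $v_j$ on $v_i$. Thus $\Cov(v_i,u_j)=\Cov(v_j,u_i)=0$. Cai, Gao and Hara orient an edge $x_i-x_j$ as $x_i\to x_j$ in two situations.
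\begin{enumerate}[label=(R\arabic*)]
\item $v_i$ is Gaussian and $v_j$ is non-Gaussian.
\item $v_i$ and $v_j$ are non-Gaussian, $v_i\indep u_j$, and $v_j\notindep u_i$.
\end{enumerate}
They also list $v_i\notindep v_j$ in (R2). This is automatic, since $v_i\indep v_j$ would give $u_i=v_i$.

For $S$ they take $BCA^*_{ij}$, the set of BCAs of the pair in the current mixed graph $P$. They do not define BCAs for a mixed graph. We take them to be the variables that are BCAs in every DAG of $[P]$. The proof uses only two properties of this set.
\begin{enumerate}[label=(S\arabic*)]
\item Each member of $S$ is a common ancestor of $x_i$ and $x_j$ in every DAG of $[P]$.
\item $S$ contains each variable that is a common parent of $x_i$ and $x_j$ in every DAG of $[P]$.
\end{enumerate}
One may therefore equally well apply Meek's rules to $P$ and read the BCAs, or just the common parents, from the resulting arrows.

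\begin{algorithm}[ht]
\caption{The procedure of Cai, Gao and Hara}\label{alg}
\begin{algorithmic}[1]
\State $P\gets$ the DSEP returned by the PC algorithm
\Repeat
\ForAll{undirected edges $x_i-x_j$ of $P$}
\State Compute \eqref{eq:res} with $S=BCA^*_{ij}$
\State Orient the edge if (R1) or (R2) holds for $(i,j)$ or for $(j,i)$
\EndFor
\Until{a full pass orients no edge}
\State Apply Meek's rules to $P$ and return the result
\end{algorithmic}
\end{algorithm}

Algorithm~3 of \cite{CGH} schedules these tests component by component, in separate sweeps for (R1) and (R2). Our proof covers every schedule that continues until neither rule applies, which is the stopping condition in Section~3.1 of \cite{CGH}.

\begin{theorem}[{cf.\ \cite[Theorem~3.6]{CGH}}]\label{thm:main}
For every $G$ and $N$, Algorithm~\ref{alg} generically returns the DEP. The same is true for any order of the tests and any sets $S$ satisfying \textup{(S1)} and \textup{(S2)}.
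\end{theorem}

\subsection{The tests as d-separation statements}
The proof uses three lemmas. For a nonzero linear form $y=\sum_k a_k\epsilon_k$, let
\[
N(y)=\{k\in N:a_k\ne0\}.
\]
The first lemma, which is standard, says that the tests see only these sets.

\begin{lemma}\label{lem:tests}
A form $y$ is Gaussian if and only if $N(y)=\emptyset$. Uncorrelated forms $y$ and $y'$ are independent if and only if $N(y)\cap N(y')=\emptyset$.
\end{lemma}

The second reads the sets from the augmented graph. It is the only source of exceptional parameters in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:walk}
Generically, for all $H\in\E(N)$, $k\in N$, $x_i$ and $S\subseteq\bm X\setminus\{x_i\}$,
\[
k\in N(x_{i|S})\iff H^N\text{ has a walk from $z_k$ to $x_i$ that is open given }S.
\]
\end{lemma}

The third takes the place of the case analysis in \cite{CGH}.

\begin{lemma}\label{lem:edge}
Let $x_i\to x_j$ be an edge of some $H\in\E(N)$, and let $S$ consist of ancestors of $x_i$ in $H$. Then, generically,
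\[
N(v_i)\subseteq N(v_j)\cap N(u_i).
\]
\end{lemma}

This inclusion forbids both rules from drawing $x_j\to x_i$. It holds for every $H\in\E(N)$, so it also keeps them from orienting an undirected edge of the DEP.

\subsection{Ancestor finding for arbitrary pairs}
Lemma~\ref{lem:edge} contains the generic forms of Theorems~3.1 and~3.4 of \cite{CGH}. Theorems~3.3 and~3.5 there also treat nonadjacent variables. We do not need them for Theorem~\ref{thm:main}, but their generic forms follow by the same method.

\begin{theorem}\label{thm:pairs}
Let $S$ be any set of common ancestors of two variables $x_i$ and $x_j$ in $G$. Generically, the following hold.
\begin{enumerate}
\item If $v_i\indep v_j$, then $x_i\notin Anc_j$ and $x_j\notin Anc_i$.
\item If $v_i$ is non-Gaussian, $v_i\notindep v_j$ and $v_i\indep u_j$, then $x_i\in Anc_j$. If moreover $S=\emptyset$, then $BCA_{ij}=\emptyset$.
\item If $v_i\notindep u_j$ and $v_j\notindep u_i$, then $BCA_{ij}\setminus S\ne\emptyset$.
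\end{enumerate}
\end{theorem}

\section{Examples}
This section explains our two conventions and plays no part in the proofs. In both examples, all disturbances are non-Gaussian and $G$ has no V-structure. Thus the DSEP is undirected and the DEP is $G$. In both, reversing $x_4\to x_5$ gives another member of the MEC, so Meek's rules cannot supply this arrow if the tests miss it.

\subsection{Overwriting the regressors}
The pseudocode of \cite{CGH} contains the assignments $x_i\gets v_i$ and $x_j\gets v_j$. Suppose that the overwritten values are later used as regressors. Let $G$ consist of two triangles, on $\{x_1,x_2,x_3\}$ and $\{x_2,x_4,x_5\}$, with every edge pointing to the larger index.

The first sweep orients all edges except $x_2-x_3$ and $x_4-x_5$, whose sets of BCAs are $\{x_1\}$ and $\{x_2\}$. If the second sweep visits $x_2-x_3$ first, it replaces $x_2$ by $\epsilon_2$. Writing $B=(b_{ji})$, regression of $x_4$ and $x_5$ on this value gives
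\[
v_4=b_{42}b_{21}\epsilon_1+\epsilon_4,\qquad v_5=b_{52}b_{21}\epsilon_1+b_{54}v_4+\epsilon_5.
\]
The slope of $v_5$ on $v_4$ differs from $b_{54}$, so $u_5$ contains $\epsilon_4$ and $v_4\notindep u_5$. As $x_1\notin BCA_{45}$, later sweeps change nothing, and $x_4\to x_5$ is never drawn.

\subsection{Ignoring forced arrows}
Suppose instead that residuals are computed by \eqref{eq:res}, but that BCAs are read only from arrows already drawn. Let $G$ have the edges $x_1\to x_2$, $x_1\to x_3$, and $x_i\to x_j$ for $2\le i<j\le5$.

While no edge at $x_4$ or $x_5$ is oriented, each such edge is tested with $S=\emptyset$. Each has a BCA in $G$: for $j\in\{4,5\}$ there are the paths $x_2\leftarrow x_1\to x_3\to x_j$ and $x_i\leftarrow x_2\to x_j$ with $3\le i<j$. By Theorem~\ref{thm:pairs}(ii), generically none of these edges is oriented by the tests, and $x_4\to x_5$ is again missed.

\section{Conclusion}
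The tests of Cai, Gao and Hara are generically d-separation queries in the augmented DAG of Hoyer et al., whose MEC encodes the DEP. This gives the correctness of their procedure without computing any residual explicitly, apart from that of a variable on a set of ancestors containing its parents. It also shows that adjusting for the known common parents suffices. Errors in the tests and latent confounders are not treated here.

\appendix
\section{Appendix}
\subsection{Some classical facts}
\begin{theorem}\label{thm:gauss}
Let $w_1,\ldots,w_m$ be independent nonconstant random variables.
\begin{enumerate}
\item \textup{(Cram\'er \cite{Cramer})} If $\sum a_kw_k$ is Gaussian, so is every $w_k$ with $a_k\neq0$.
\item \textup{(Darmois \cite{Darmois}, Skitovich \cite{Skitovich})} If $\sum a_kw_k$ and $\sum a'_kw_k$ are independent, every $w_k$ with $a_ka'_k\neq0$ is Gaussian.
\end{enumerate}
\end{theorem}

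The next fact involves second moments only.

\begin{theorem}[{\cite[Chapter~3]{SGS}}]\label{thm:dsep}
In the linear model on any DAG, let $x_i$ and $x_j$ be distinct variables outside $S$. The partial covariance $\Cov(x_{i|S},x_{j|S})=\Cov(x_{i|S},x_j)$ vanishes for all edge coefficients and disturbance variances if and only if $S$ d-separates $x_i$ and $x_j$.
\end{theorem}

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Lemma~\ref{lem:tests}]
Both ``only if'' statements are Theorem~\ref{thm:gauss}, and the first ``if'' is clear. Suppose that $N(y)\cap N(y')=\emptyset$, and split each form into its terms in $N$ and its Gaussian terms. The two non-Gaussian parts are independent of each other and of the Gaussian disturbances. The two Gaussian parts are jointly Gaussian with covariance $\Cov(y,y')=0$. Hence all four parts are mutually independent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
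By \eqref{eq:aug}, we may take $H=G$. The coefficient $c$ of $\epsilon_k$ in $x_{i|S}$ is a rational function of $(B,\omega)$, so it is either identically zero or nonzero almost everywhere. There are finitely many such functions.

A linear model on $G^N$ is a linear model on $G$ whose disturbances, for $l\in N$, have the form $\epsilon_l=a_lz_l+a_l'z_l'+e_l$ with independent summands. Every $(B,\omega)$ arises in this way with $a_k\ne0$, for instance from Gaussian summands. (Since $c$ depends only on $(B,\omega)$, the true disturbances need not decompose.) In such a model,
\[
\Cov(x_{i|S},z_k)=c\,a_k\mathrm{Var}(z_k).
\]
By Theorem~\ref{thm:dsep}, $c$ is identically zero exactly when $S$ d-separates $z_k$ and $x_i$ in $G^N$.
\end{proof}

Rescaling the variables moves $\omega$ to any other value and multiplies $c$ by a nonzero constant. So if $c$ is not identically zero, it is not identically zero in $B$ for any fixed $\omega$. This justifies the remark on fixed variances at the start of Section~3.

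\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Let $k\in N(v_i)$, and take a walk in $H^N$ from $z_k$ to $x_i$ that is open given $S$. By (W) it avoids $x_j$, so it is also open given $S\cup\{x_j\}$. Extending it by $x_i\to x_j$ gives a walk to $x_j$ that is open given $S$. By Lemma~\ref{lem:walk}, $k\in N(u_i)$ and $k\in N(v_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix parameters for which Lemma~\ref{lem:walk} holds. The loop ends, since each pass but the last orients an edge. By Proposition~\ref{prop:mec}(iii), it suffices to show that $[P]=\E(N)$ at that time.

\medskip\noindent
\emph{No wrong arrow is drawn.}
Initially $\E(N)\subseteq[P]$. Suppose that this holds before a test, and that the tested edge is $x_i\to x_j$ in some $H\in\E(N)$. To draw $x_j\to x_i$, the rules need $v_i$ to be non-Gaussian, and they need either that $v_j$ is Gaussian or that $v_j\indep u_i$. By Lemma~\ref{lem:tests}, this makes $N(v_i)$ nonempty and $N(v_j)\cap N(u_i)$ empty. That contradicts Lemma~\ref{lem:edge}, which applies by (S1). Thus $\E(N)\subseteq[P]$ throughout, and in particular $G\in[P]$.

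\medskip\noindent
\emph{No arrow is missed.}
Consider $P$ at the end of the loop, and number the variables in a causal order of $G$. Call an edge \emph{decided} if all DAGs of $[P]$ orient it as $G$ does. An undecided edge is undirected in $P$, so neither rule applies to it. Suppose that $[P]\not\subseteq\E(N)$, and let $k$ be the least index in $N$ such that $x_k$ meets an undecided edge. Then $[P]\subseteq\E(M)$ for $M=\{l\in N:l<k\}$.

\smallskip\noindent
\emph{Step 1: if $x_j$ is $x_k$ or a child of $x_k$, every edge $x_i\to x_j$ of $G$ with $i<k$ is decided.}
Suppose that such an edge is undecided, and let $S$ be its adjustment set. By (S1), $S\subseteq Anc_i$. So the walk $z_k\to x_k$, continued to $x_j$ if $j\ne k$, is open, and $v_j$ is non-Gaussian.

The variables $x_i$ and $x_j$ lie in one chain component $C$ of the pattern of $\E(M)$. By Proposition~\ref{prop:mec}(ii) and (S2), $S\setminus C$ contains all parents of $C$. It contains no descendant of $C$, since its members are ancestors of $x_i$ and the pattern is a chain graph. Regressing the variables of $C$ on $S\setminus C$ therefore leaves only disturbances of $C$, and $v_i$ is a linear combination of these residuals. Also, $v_i$ involves no $\epsilon_l$ with $l>i$. Hence any $l\in N(v_i)$ has $x_l\in C$ and $l\in M$. This is impossible, as all edges at such an $x_l$ are directed in the pattern. So $v_i$ is Gaussian and (R1) applies, a contradiction.

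\smallskip\noindent
\emph{Step 2.}
By Step~1, an undecided edge at $x_k$ has the form $x_k\to x_j$ in $G$. Let $x_i\in Pa_k$. Since $x_i\to x_k$ is decided, some DAG of $[P]$ contains $x_i\to x_k\leftarrow x_j$. This is not a V-structure of $G$, so $x_i$ and $x_j$ are adjacent. As $i<k<j$, their edge is $x_i\to x_j$, and it is decided by Step~1.

By (S1) and (S2), the set $S$ for $x_k-x_j$ thus satisfies $Pa_k\subseteq S\subseteq Anc_k$, which gives $v_k=\epsilon_k$. Since $u_j$ is uncorrelated with $v_k$, we have $k\notin N(u_j)$. Lemma~\ref{lem:edge} gives $k\in N(v_j)\cap N(u_k)$. By Lemma~\ref{lem:tests}, (R2) applies, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pairs}}
All walks are taken in $G^N$, and we use Lemmas~\ref{lem:tests} and~\ref{lem:walk} freely.

\smallskip\noindent
(i) A directed path between $x_i$ and $x_j$ contains no common ancestor, so it is open given $S$. By Theorem~\ref{thm:dsep}, the rational function $\Cov(v_i,v_j)$ is then generically nonzero.

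\smallskip\noindent
(ii) Take $k\in N(v_i)$ and an open walk from $z_k$ to $x_i$, stopped at its first visit to $x_i$. By (W), its last edge points into $x_i$. Suppose that an open walk from $x_i$ to $x_j$ starts with $x_i\leftarrow$ and never returns to $x_i$. Joining the two walks gives one that is open given $S\cup\{x_i\}$. Then $k\in N(u_j)$, contrary to $v_i\indep u_j$. So there is no such walk, and for $S=\emptyset$ this gives $BCA_{ij}=\emptyset$.

The hypotheses force $u_j\ne v_j$, so $\Cov(v_i,v_j)\ne0$. By Theorem~\ref{thm:dsep}, some open walk joins $x_i$ to $x_j$. After its last visit to $x_i$, it must leave by $x_i\to$. It has no later collider, since the first would be a descendant of $x_i$ in $S$. Hence $x_i\in Anc_j$.

\smallskip\noindent
(iii) By symmetry, assume $x_j\notin Anc_i$. Take $k\in N(v_i)\cap N(u_j)$ and a walk from $z_k$ to $x_j$ that is open given $S\cup\{x_i\}$. Since $\epsilon_k$ occurs in $v_i$, the vertex $z_k$ is an ancestor of $x_i$. Let $y$ be the last vertex on the walk that is $x_i$ or an ancestor of $x_i$. The next edge points away from $y$, so $y\notin S\cup\{x_i\}$. No later vertex lies in $S\cup\{x_i\}$, so the rest of the walk is a directed path from $y$ to $x_j$. It meets a directed path from $y$ to $x_i$ only at $y$. Thus $y$ has two children and is not auxiliary, and $y\in BCA_{ij}\setminus S$. \qed

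\end{document}
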